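# A Short Proof of Consistency for Deep Subspace Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace encoder method of Beintema, Schoukens and Tóth identifies a nonlinear state-space model by minimising a prediction loss over overlapping subsections of the data. Its main guarantee is consistency with probability 1, and the existing proof leaves the probabilistic work to two lemmas of Ljung. In this paper, we give a short, self-contained proof. It rests on one deterministic inequality for the loss, which lets us discretise the parameter, truncate the noise and bound the influence of a single noise sample. Finite noise variance suffices, and the truncation length may grow with the data length at any rate. The original statement needs two corrections: excitation must persist in the limit, and the bound on the predictor at zero data must also hold for its derivative. Counterexamples show that the theorem is false if either correction is omitted.

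## 1 Introduction

Fitting a nonlinear state-space model by prediction error minimisation requires running the model over the whole data record. The *subspace encoder network* (SUBNET) of Beintema, Schoukens and Tóth [1] avoids this. It runs the model on overlapping subsections of length $T$, each initialised by a learned encoder. The main theorem of [1] states that the estimates approach the set of models equivalent to the system as $T$ and the data length $N$ tend to infinity.

The proof in [1] invokes Lemmas 3.1 and 4.1 of Ljung [2], and later work on related estimators follows the same route [3]. The difficulty lies in the first lemma, a uniform law of large numbers for dependent data. That lemma concerns an ordinary time average and uses fourth moments. The SUBNET loss is a double sum whose weights change with both $N$ and $T$, and its noise is only assumed to have finite variance. A complete proof along these lines must therefore both reproduce and extend Ljung's argument.

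We take a direct route. However the subsections overlap, each time instant carries weight $O(1/N)$ in the loss. Since the system and the predictor both forget their past, one truncated noise sample has little influence on the loss, and concentration follows for all $T$ at once.

The contributions are:

- a proof of the convergence and consistency theorems of [1] that uses only the i.i.d. strong law, the Azuma–Hoeffding inequality and the Borel–Cantelli lemma;
- convergence that is uniform in $T$, so that one argument covers joint and iterated limits;
- two counterexamples showing where the printed hypotheses of [1] must be corrected.

Section 2 fixes the setting, and Section 3 presents the tools and related work. Section 4 contains the proof, Section 5 the counterexamples and Section 6 the conclusion.

## 2 Problem setting and preliminaries

### 2.1 Data-generating system

As in [1], the data come from

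$$x_{k+1}=f(x_k,u_k,e_k),\qquad y_k=h(x_k)+e_k,\qquad k\ge1. \tag{1}$$

The maps $f$ and $h$ are measurable and bounded, and $x_1$ is fixed but unknown. The noise $e$ is i.i.d. with zero mean and finite variance. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and set $H=\sup|h|$.

Expectations in [1] are taken over $e$ only, and the same holds for $\mathbb E$ and $\mathbb P$ here. The input is thus a given quasi-stationary sequence, of which we use only that

$$\sup_N\frac1N\sum_{k=1}^N|u_k|^2<\infty. \tag{2}$$

A random input independent of $e$ is covered by conditioning, provided its realisations satisfy (2). This is the case for every strictly stationary input of finite variance.

### 2.2 Identification problem

The parameter $\xi=(\theta,\eta)$ ranges over a compact set $\Xi\subset\mathbb R^{n_\xi}$. On the subsection starting at time $t$, an encoder $\psi_\eta$ with lag $n\ge1$ supplies $\hat x_{t|t}$, and

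$$\hat y_{j|t}=h_\theta(\hat x_{j|t}),\qquad \hat x_{j+1|t}=f_\theta(\hat x_{j|t},u_j,y_j-\hat y_{j|t}).$$

The analysis in [1, Eq. (16)] is formulated for the resulting predictor

$$\hat y_{t+k|t}=\hat\gamma_k\big(\xi,u_{t-n}^{t+k-1},y_{t-n}^{t+k-1}\big), \tag{3}$$

where $u_r^s=(u_r,\dots,u_s)$. For $1\le T\le N-n$ there are $M=N-T-n+1$ subsections, and the loss is

$$V_{N,T}(\xi)=\frac1{MT}\sum_{t=n+1}^{N-T+1}\ \sum_{k=0}^{T-1}|y_{t+k}-\hat y_{t+k|t}|^2. \tag{4}$$

Let $\hat\xi_{N,T}$ be any minimiser of (4) over $\Xi$, and let $\bar V_{N,T}=\mathbb E V_{N,T}$. We often drop the subscripts, and write $V(\xi,y)$ when the output sequence is varied. Limits as $T,N\to\infty$ run over all pairs with $T\le N-n$.

## 3 The resampling method

### 3.1 Averages and exponential filtering

For real sequences indexed by $1,\dots,N$ and a fixed $0<\rho<1$, put

$$\langle a,b\rangle=\frac1N\sum_{j=1}^Na_jb_j,\qquad \|a\|^2=\langle a,a\rangle,\qquad (Ga)_j=\sum_{s=1}^j\rho^{j-s}a_s.$$

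The matrix $G$ has nonnegative entries and is a geometric sum of shifts. Hence $G$ and $G^\top$ have norm at most $1/(1-\rho)$.

For a vector sequence $y$, we write $|y|$ for the sequence $(|y_j|)_j$. Inequalities between sequences are entrywise. The letter $K$ denotes a positive constant that may change from line to line. It never depends on $N$, $T$, $\xi$, a time index or the noise realisation.

### 3.2 Concentration

The Azuma–Hoeffding inequality [4, 5] states that a martingale $Z_0,\dots,Z_N$ with $|Z_i-Z_{i-1}|\le c_i$, for constants $c_i$, satisfies

$$\mathbb P\big(|Z_N-Z_0|\ge s\big)\le2\exp\Big(-\frac{s^2}{2\sum_ic_i^2}\Big),\qquad s>0. \tag{5}$$

We apply it to the martingale obtained by revealing the noise samples one at a time.

### 3.3 Comparison to the state-of-the-art

Ljung's argument [2] approximates each loss term by a copy that is independent of the remote past. It then derives covariance decay from fourth moments and applies a strong law for weakly correlated sequences, locally in the parameter. The proof below needs no such copies, no covariance estimates and no strong law for dependent variables. It treats the loss as one function of the noise, and the second index $T$ costs only a union bound.

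Martingale analyses of nonlinear least squares [6, 7, 8, 9] work with a single run of predictions in which the true parameter reproduces the conditional mean exactly. Closer to our approach are [10, 11], which derive concentration of the prediction loss from stability, for bounded stationary data and again a single run.

The individual techniques used here are classical. Changing one sample to bound a martingale increment is McDiarmid's method [12], which Dedecker and Fan [13] applied to contracting recursions. The final compactness step is standard, see [14]. Our contribution is to reduce the SUBNET theorem to these techniques through Lemma 4, together with a truncation of the noise that leaves the state trajectory unchanged.

## 4 Theoretical analysis

### 4.1 Consistency of the estimator

*Data-generating system:* The stability requirement is that of [1].

**Condition 1 (Incremental exponential output stability).** *For each $\delta>0$ there are $C(\delta)<\infty$ and $\lambda\in[0,1)$ with the following property. If two solutions of (1) share their input and noise, and start at any time $k_{\mathrm o}\ge1$ from given states less than $\delta$ apart, then*

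$$\mathbb E|y_k-\tilde y_k|^4\le C(\delta)\lambda^{k-k_{\mathrm o}},\qquad k\ge k_{\mathrm o}.$$

Since $f$ is bounded, one $\delta$ serves for all starting states in the range of $f$. For such states and any $\rho\ge\lambda^{1/4}$, Jensen's inequality gives

$$\mathbb E|h(x_k)-h(\tilde x_k)|\le K\rho^{k-k_{\mathrm o}}. \tag{6}$$

*Model set:* Let $\breve\Xi$ be an open neighbourhood of $\Xi$.

**Condition 2 (Differentiability).** *Every $\hat\gamma_k$ is differentiable in $\xi$ on $\breve\Xi$.*

**Condition 3 (Predictor convergence).** *There are $C<\infty$ and $\lambda\in[0,1)$ such that, for all $k\ge0$, all $\xi\in\breve\Xi$ and all data, both $g=\hat\gamma_k$ and $g=\partial_\xi\hat\gamma_k$ satisfy*

$$|g(\xi,u,y)-g(\xi,\tilde u,\tilde y)|\le C\sum_{s=t-n}^{t+k}\lambda^{t+k-s}\big(|u_s-\tilde u_s|+|y_s-\tilde y_s|\big)$$

*and $|g(\xi,0,0)|\le C$.*

In [1], the bound at zero data is written out only for $\hat\gamma_k$. Section 5.2 shows that the theorem fails without it for the derivative. From now on, $\rho\in(0,1)$ is large enough for (6) and is at least the $\lambda$ of Condition 3.

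*Convergence:* The following inequality contains all the estimates on the model that we need.

**Lemma 4 (Sensitivity of the loss).** *Assume Conditions 2 and 3. Let $y,y'$ be any output sequences, let $b$ be a sequence with $|y|,|y'|\le b$, and set $a=1+G(|u|+b)$. Then, for $\xi,\xi'\in\Xi$, we have $V(\xi,y)\le K\|a\|^2$ and*

$$|V(\xi,y)-V(\xi',y')|\le K|\xi-\xi'|\,\|a\|^2+K\big\langle a,G|y-y'|\big\rangle. \tag{7}$$

**Proof.** Consider one residual $r(\xi,y)=y_j-\hat y_{j|t}$. Comparison with zero data in Condition 3 gives $|r|,|\partial_\xi r|\le Ka_j$ on $\breve\Xi$, for both $y$ and $y'$.

Choose $d>0$ such that $\breve\Xi$ contains the $d$-neighbourhood of $\Xi$. To change $\xi$ into $\xi'$, use the mean value inequality if $|\xi-\xi'|<d$, and the bound on $|r|$ otherwise. To change $y$ into $y'$, use Condition 3. This yields

$$|r(\xi,y)-r(\xi',y')|\le K|\xi-\xi'|a_j+K(G|y-y'|)_j.$$

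The squared norms of the two residuals differ by at most $Ka_j$ times this bound.

A given time $j=t+k$ occurs at most $\min(M,T)$ times in (4). Its total weight is therefore at most $1/\max(M,T)\le(n+1)/N$. Summing over $j$ proves both claims. ∎

**Theorem 5 (Convergence).** *Under Conditions 1–3, the functions $\bar V_{N,T}$ have a common Lipschitz constant on $\Xi$, and with probability 1*

$$R_N:=\max_{1\le T\le N-n}\ \sup_{\xi\in\Xi}\big|V_{N,T}(\xi)-\bar V_{N,T}(\xi)\big|\to0\qquad\text{as }N\to\infty.$$

**Proof.** *Step 1: reduction to one parameter and bounded outputs.* Take $b=H+|e|$ in Lemma 4. By (2), $\|a\|^2\le K(1+\|e\|^2)$. Thus $\mathbb E\|a\|^2\le K$, and the strong law gives $\limsup_N\|a\|^2\le K$ almost surely. Taking expectations in (7) with $y'=y$ proves the Lipschitz claim.

Fix $\varepsilon>0$ and a finite $\varepsilon$-net in $\Xi$. Choose $B$ such that $q_j=|e_j|\mathbf 1\{|e_j|>B\}$ satisfies $\mathbb Eq_j^2\le\varepsilon^2$, and put

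$$y^B_j=h(x_j)+e_j\mathbf 1\{|e_j|\le B\}.$$

The state $x$ is still driven by the original noise, so $|y-y^B|=q$. If $\xi'$ is a net point nearest to $\xi$, then (7) gives

$$|V(\xi,y)-V(\xi',y^B)|\le K\big(\varepsilon\|a\|^2+\|a\|\,\|q\|\big).$$

The right side depends on neither $\xi$ nor $T$. Its mean is at most $K\varepsilon$ by Cauchy–Schwarz, and its upper limit is almost surely at most $K\varepsilon$ by the strong law. Here $K$ does not depend on $\varepsilon$ or $B$.

It therefore suffices to prove, for each net point, that $W=V(\xi',y^B)$ satisfies $\max_T|W-\mathbb EW|\to0$ almost surely. Indeed, this gives $\limsup_NR_N\le K\varepsilon$, and we can let $\varepsilon\to0$ along a sequence.

*Step 2: changing one noise sample.* Now take $b=H+B$ in Lemma 4, and allow $K$ to depend on $B$. The sequence $a$ is then deterministic, with $\|a\|\le K$.

Fix $e_1,\dots,e_{i-1}$ and two values of $e_i$, and run the system from both with the same random later noise. The two truncated outputs agree before time $i$ and differ by at most $2B$ at time $i$. Afterwards they differ by $h(x_j)-h(\tilde x_j)$, to which (6) applies with $k_{\mathrm o}=i+1$. With $\delta_i$ the $i$th unit vector, this says

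$$\mathbb E|y^B-\tilde y^B|\le KG\delta_i.$$

By (7), changing $e_i$ therefore changes $Z_i=\mathbb E[W\mid e_1,\dots,e_i]$ by at most

$$c_i=K\langle a,G^2\delta_i\rangle=\frac KN\big((G^\top)^2a\big)_i.$$

Since $Z_{i-1}$ is the average of $Z_i$ over $e_i$, we get $|Z_i-Z_{i-1}|\le c_i$. Moreover,

$$\sum_{i=1}^Nc_i^2\le\frac KN\big\|(G^\top)^2a\big\|^2\le\frac KN.$$

As $Z_0=\mathbb EW$ and $Z_N=W$, inequality (5) and a union bound over $T$ give

$$\mathbb P\Big(\max_T|W-\mathbb EW|\ge N^{-1/4}\Big)\le2N\exp\big(-\sqrt N/K\big).$$

This is summable in $N$, so the Borel–Cantelli lemma completes the proof. ∎

*Consistency:* In [1, Eq. (21)], the system is represented by its optimal one-step-ahead predictor $\bar y_{t+k|t}=\bar\gamma_k(u_{t-n}^{t+k-1},y_{t-n}^{t+k-1})$. We use only its optimality, namely that for every model

$$\mathbb E|y_{t+k}-\bar y_{t+k|t}|^2\le\mathbb E|y_{t+k}-\hat y_{t+k|t}|^2. \tag{8}$$

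A conditional mean given the data window has this property. The minimal cost argument in [1] uses the stronger identity $\bar y_{t+k|t}=h(x_{t+k})$. That identity also implies (8), because $e_{t+k}$ is centred and independent of $h(x_{t+k})-\hat y_{t+k|t}$.

**Definition 6 (Equivalence set).** *Let*

$$\Xi_*=\{\xi\in\Xi:\ \hat\gamma_k(\xi,\cdot)=\bar\gamma_k\text{ for all }k\ge0\}.$$

*The model set is sufficiently rich if $\Xi_*\ne\varnothing$.*

**Condition 7 (Persistence of excitation).** *If the losses of $\xi_1,\xi_2\in\Xi$ are different functions of the data for all large $T$ and all $N\ge T+n$, then with probability 1*

$$\liminf_{T,N\to\infty}|V_{N,T}(\xi_1)-V_{N,T}(\xi_2)|>0. \tag{9}$$

The condition printed in [1] asks only that the two losses differ at finite $N$, and Section 5.1 shows that this is insufficient. When the losses converge, as the minimal cost property of [1] presupposes, (9) says exactly that their limits differ. We do not assume that they converge.

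**Property 8 (Minimal cost).** *Assume Conditions 1–3 and 7, and let $\xi_*\in\Xi_*$. Then $\Delta_{N,T}(\xi)=\bar V_{N,T}(\xi)-\bar V_{N,T}(\xi_*)$ is nonnegative, and*

$$\liminf_{T,N\to\infty}\Delta_{N,T}(\xi)>0\qquad\text{for every }\xi\in\Xi\setminus\Xi_*.$$

**Proof.** Averaging (8) gives $\Delta_{N,T}\ge0$. Let $\xi\notin\Xi_*$. For all large $T$, there is a largest $k<T$ with $\hat\gamma_k(\xi,\cdot)\ne\bar\gamma_k$.

In $V(\xi)-V(\xi_*)$, the terms with larger $k$ cancel. The sample $y_{N-T+1+k}$ then enters only through step $k$ of the last subsection. It does so affinely, with coefficient $2(\bar\gamma_k-\hat\gamma_k(\xi,\cdot))/(MT)$, which is not identically zero. The two losses are thus different functions, and (9) applies.

By Theorem 5, (9) also holds with $\bar V$ in place of $V$, which is the claim. ∎

**Theorem 9 (Consistency).** *Suppose that Conditions 1–3 and 7 hold and that the model set is sufficiently rich. Then, with probability 1 and for every choice of minimisers,*

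$$\operatorname{dist}(\hat\xi_{N,T},\Xi_*)\to0\qquad\text{as }T,N\to\infty.$$

*Equivalently, every limit point of the estimates lies in $\Xi_*$.*

**Proof.** Fix a noise realisation with $R_N\to0$. Suppose that $\hat\xi_{N,T}\to\xi$ along some sequence of pairs with $T,N\to\infty$. Since $V(\hat\xi_{N,T})\le V(\xi_*)$, Theorem 5 gives, along this sequence,

$$\Delta_{N,T}(\xi)\le\Delta_{N,T}(\hat\xi_{N,T})+K|\xi-\hat\xi_{N,T}|\le2R_N+K|\xi-\hat\xi_{N,T}|\to0.$$

Property 8 is a deterministic statement about all parameters, so it forces $\xi\in\Xi_*$. Compactness of $\Xi$ finishes the proof. ∎

Two variations in the reading of [1] are covered by the same argument.

*(i) Optimality.* The proof of Theorem 9 needs (8) only to ensure $\liminf\Delta_{N,T}(\xi)\ge0$ for each $\xi$. By Theorem 5, this also follows from the minimal cost inequality that [1] lists among the hypotheses of its consistency theorem. Under that hypothesis, the construction of $\bar\gamma_k$ plays no role.

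*(ii) The current output.* In [1, Eq. (13b)] the encoder also reads $y_t$. This departs from (3) only at $k=0$, where $\hat y_{t|t}$ is no longer a prediction. Lemma 4 and Theorem 5 are unaffected, because the sum in Condition 3 includes $s=t+k$. With $a$ as in Step 1, the terms with $k=0$ contribute at most $K(MT)^{-1}\sum_{t\le M+n}\mathbb Ea_t^2\le K/T$ to $\bar V$. Thus $\Delta_{N,T}\ge-K/T$, and Theorem 9 holds with $k\ge1$ in Definition 6.

### 4.2 Order of the limits

When $T\to\infty$, a decaying transient has vanishing weight in the loss. Condition 7 therefore excludes distinct predictors that differ only by such a transient, which is restrictive for a freely parametrised encoder. Since Theorem 5 is uniform in $T$, we can avoid this restriction by letting $N$ grow first.

**Corollary 10 (Iterated limit).** *In Theorem 9, replace Condition 7 by the following: for each fixed $T$, any two parameters with different loss functions satisfy (9) almost surely, with the lower limit taken in $N$ alone. Then, with probability 1,*

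$$\lim_{T\to\infty}\limsup_{N\to\infty}\operatorname{dist}(\hat\xi_{N,T},\Xi_*)=0.$$

**Proof.** Let $\Xi_T=\{\xi\in\Xi:\hat\gamma_k(\xi,\cdot)=\bar\gamma_k\text{ for }k<T\}$. With $T$ fixed, the proofs of Property 8 and Theorem 9 give $\operatorname{dist}(\hat\xi_{N,T},\Xi_T)\to0$. The sets $\Xi_T$ are compact by Condition 2 and decrease to $\Xi_*$. Hence they eventually lie in any neighbourhood of $\Xi_*$. ∎

## 5 Counterexamples

Both examples use the scalar system with $f=0$, $h=\tanh$, $x_1=0$ and lag $n=1$. Condition 1 holds, $y=e$ and $\bar\gamma_k=0$.

### 5.1 Excitation at finite data length

Let $e$ be standard Gaussian. Let $u_1=1$, followed by any quasi-stationary sequence in $[-1,0]$. Take

$$f_\theta(x,u,e)=\theta\max(u,0),\qquad h_\theta(x)=x,\qquad\psi_\eta=\eta\max(u_{t-1},0),$$

with $\Xi=\{(\theta,\theta):|\theta|\le1\}$. Conditions 2 and 3 hold, and $\Xi_*=\{(0,0)\}$. Only the term $t=2$, $k=0$ of the loss depends on the parameter, so

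$$V(\theta,\theta)-V(0,0)=\frac{(e_2-\theta)^2-e_2^2}{MT}.$$

Two distinct parameters thus have different losses almost surely, for all $N$ and $T$. This is the excitation condition printed in [1]. Its minimal cost inequality holds as well, since every loss tends to $1$ by Theorem 5.

Nevertheless, the estimate of $\theta$ is always the projection of $e_2$ onto $[-1,1]$, which is nonzero almost surely.

### 5.2 The derivative at zero data

Let $e_k=\pm1$ with equal probabilities, and take the Lipschitz maps

$$f_\theta(x,u,e)=4x,\qquad h_\theta(x)=\theta\cos(2\pi x),\qquad\psi_\eta=\eta.$$

Then $\hat\gamma_k=\theta\cos(2\pi4^k\eta)$. Let $D_m$ consist of the numbers $\sum_{i=m+1}^{10m}d_i4^{-i}$ with $d_i\in\{0,2\}$. These finite sets contain $0$ and shrink to it, so $D=\bigcup_{m\ge1}D_m\subset[0,1/6]$ is compact. Put

$$\Xi=\{(0,0)\}\cup\{(1-\eta,\eta):\eta\in D\}.$$

The predictors are smooth, bounded near $\Xi$ and independent of the data. Conditions 2 and 3 therefore hold, except for the bound on $\partial_\xi\hat\gamma_k$ at zero data.

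For each parameter, $\hat\gamma_k=\theta$ for all large $k$. Hence $\Xi_*=\{(0,0)\}$, and the loss is within $O(1/T)$ of that of the constant predictor $\theta$. Theorem 5, applied to constant predictors, gives $V\to1+\theta^2$ almost surely. These limits are distinct on $\Xi$, so Condition 7 holds.

Now take $T=10m$ and $N=T+1$, so that the only subsection starts at $t=2$. Choose $\eta\in D_m$ with $d_{k+1}=1-e_{k+2}$ for $m\le k<10m$, and let $\theta=1-\eta$. For these $k$, the fractional part of $4^k\eta$ lies in $d_{k+1}/4+[0,1/6]$. Thus $e_{k+2}\hat\gamma_k\in[5/12,1]$, and the squared residual is below $1/2$. The first $m$ squared residuals are at most $4$, so

$$V(1-\eta,\eta)\le\frac{4m+9m/2}{10m}<1=V(0,0).$$

For every noise realisation and every $m$, the minimiser therefore has $\theta\ge5/6$, and consistency fails.

## 6 Conclusion

Consistency of the subspace encoder estimator follows from one sensitivity inequality for the loss and one application of the Azuma–Hoeffding inequality. The proof needs no fourth moment of the noise, no limiting cost and no growth relation between $T$ and $N$. The literal statement in [1] is false, and we have proved it with two corrections, neither of which can be dropped.
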